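# An interior point algorithm with superlinear convergence for tame convex programming problems given by a subgradient oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interior point algorithm is presented for convex programming problems known only through function values and subgradients. The data are assumed to be tame, for example semialgebraic or subanalytic, and the feasible region must lie in a known ball and have non-empty interior. Differentiability, growth conditions, strict complementarity, uniqueness of the solution and knowledge of the optimal value are not required. In exact arithmetic, a feasible $\epsilon$-optimal point is found with $O((\log\log(1/\epsilon))^2)$ oracle calls. The objective values therefore converge R-superlinearly when every call is counted. The constant is not explicit, but it is uniform over tame families with common bounds on radius and volume.

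The algorithm also evaluates an exact and differentiable merit function for non-convex problems. For a coercive tame function with a known modulus of weak convexity, this gives a method whose limit points are stationary. If one of them is a minimiser with quadratic growth, accuracy $\epsilon$ is reached with $O((\log\log(1/\epsilon))^3)$ calls.

**Key Words:** Non-linear programming, non-smooth optimisation, interior point methods, exact merit functions, superlinear convergence, o-minimal structures.

## 1 Introduction

Exact merit functions replace the Nonlinear Programming (NLP) problem

$$\min f(x)\quad ST\quad g(x)=0,\ \ x\ge 0 \tag{1}$$

by one unconstrained minimisation. The simplest of them,

$$P(x)=f(x)+\rho\,\big(\|g(x)\|_1+\|\min\{x,0\}\|_1\big), \tag{2}$$

is not differentiable. Akrotirianakis and Rustem [2] use instead the differentiable function of Fletcher [9] within an interior point method. They avoid second derivatives by quasi-Newton updates and a device of Powell and Yuan [17]. Their analysis assumes linear independence, strict complementarity and second order sufficiency. They observe that efficiency is governed by how quickly the barrier parameter can be reduced, and they reduce it by a heuristic rule with no proved rate.

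This raises the question of how much regularity is needed for fast convergence from first order information. Stabilised sequential quadratic programming dispenses with linear independence and strict complementarity, but it uses the Hessians of the individual functions and retains second order sufficiency [8].

When only values and subgradients of a non-smooth function are available, the search for a superlinear method goes back to the 1970s [15]. For arbitrary convex functions, the worst case requires of order $n\log(1/\epsilon)$ calls [16]. The positive results known to us impose structure at the solution.

- The $\mathcal{VU}$ method of Mifflin and Sagastizábal [14] is superlinear in its serious steps, under non-degeneracy assumptions.
- Han and Lewis [12] obtain linear convergence for non-degenerate maxima of smooth functions.
- Davis and Jiang [5] obtain nearly linear convergence under quadratic growth and regularity along an active manifold.
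- Charisopoulos and Davis [4] obtain superlinear convergence for sharp semismooth functions whose optimal value is known.
- Gebken and Ulbrich [10] give a local superlinear method which uses higher order models and a bound on the order of growth.

In this paper we show that, for convex problems, tameness of the data is enough. We consider

$$\min \tau(p)\quad ST\quad G(p)\le 0, \tag{3}$$

where $p\in\Re^m$, $m\ge2$, $\tau(p)$ is the last coordinate of $p$, and $G$ is convex and tame. If the feasible region lies in a known ball and has non-empty interior, $O((\log\log(1/\epsilon))^2)$ evaluations of $G$ and a subgradient suffice (Theorem 1). In particular, one algorithm minimises every convex semialgebraic function over a ball superlinearly. For 1-Lipschitz functions on the unit ball, the constant depends only on the dimension and on the number and degrees of the defining polynomials (Corollary 1). Theorem 2 treats tame weakly convex functions, such as (2), and gives a rate at limit points with quadratic growth.

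Our approach rests on a geometric fact. Away from a bounded number of exceptional scales, the level sets of a tame convex problem are almost affine images of one another. They are generated by an affine vector field which is almost tangent to the boundary. Each boundary point gives an approximate linear equation for this field. The algorithm chooses a field consistent with the equations collected so far and moves an inscribed polytope along it. Either the objective gap falls by a large factor, or the polytope leaves the feasible region and supplies a new independent equation.

Several ingredients have precedents. Euler's identity for homogeneous functions was used for minimisation by Jacobson and Oksman [13]. The alternative between progress and a new equation appears in [4] and, with an optimistic choice of model, in [19]. Our step-size control comes from quadratic interval refinement [1], [20]. Long steps between finitely many exceptional scales were used in linear programming by Vavasis and Ye [22]. Doubly logarithmic bounds are known when the defining polynomials are given explicitly [18].

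Section 2 sets out the interior point framework. Section 3 develops the long step and proves the convex result. Section 4 treats the merit function and non-convex problems, and Section 5 discusses examples and limitations.

## 2 Interior Point Framework

We fix a polynomially bounded o-minimal structure on the real field and call its sets and functions *definable*. The semialgebraic sets and the globally subanalytic sets are the main examples. We use three standard facts [6].

**T1:** Sets and functions obtained from definable ones by first order formulae, such as suprema and derivatives, are definable. A definable family of non-empty sets has a definable selection.

**T2:** Let $u(a,r)$, $r>0$, be definable. There is a definable family of finite sets, of uniformly bounded size, which divide $(0,\infty)$ into open intervals where $u(a,\cdot)$ is $C^1$ and monotone. In particular, if $u$ is bounded, the total variation of $u(a,\cdot)$ is bounded uniformly in $a$.

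**T3:** As $s\to\infty$, a definable function of $s$ is either eventually zero or asymptotic to $cs^r$, for some real $r$ and $c\ne0$.

Let $\mathbb B$ be the Euclidean unit ball. A family of functions $\{G_a:a\in\mathcal A\}$ is *tame* if $(a,p)\mapsto G_a(p)$ is definable on $\mathcal A\times r\mathbb B$ for every $r$. A single function is a family with one member.

In Sections 2 and 3 the following assumptions hold.

**Assumptions:**

**A1:** $G=G_a$ belongs to a tame family of convex functions on $\Re^m$. A *call* at $p$ returns $G(p)$ and an arbitrary subgradient.

**A2:** The set $E=\{p:G(p)\le0\}$ lies in $R\mathbb B$, where $R$ is known. Over the family, $R$ is bounded above and $\operatorname{vol}E$ is bounded away from zero.

Constants, including those in $O(\cdot)$ and in the phrase "sufficiently large", depend only on $m$, the family and the two bounds in A2. The algorithms do not use them. Arithmetic is exact.

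If $G(b)>0$, any subgradient $\nu$ at $b$ gives a cut

$$\nu^T(p-b)<0\quad\text{for all }p\in E. \tag{4}$$

Except within Algorithm 1 below, a point $b\notin R\mathbb B$ is rejected without a call, with $\nu=b$.

Let $p_*$ solve (3), and put $\tau_*=\tau(p_*)$ and $C(\sigma)=\{p\in E:\tau(p)\le\tau_*+\sigma\}$. By convexity,

$$s\,(C(\sigma)-p_*)\subseteq C(s\sigma)-p_*\subseteq C(\sigma)-p_*,\qquad 0<s\le1. \tag{5}$$

A *cell* is a polytope $S=\operatorname{conv}\{c\pm We_i:1\le i\le m\}$ with $W$ non-singular. Its half-height and its gap are

$$\Delta(S)=\max_i|\tau(We_i)|,\qquad \sigma(S)=\tau(c)+\Delta(S)-\tau_*.$$

The cell is *centred* if $S\subseteq E$ and $C(\sigma(S))\subseteq c+2mW\mathbb B$. In that case

$$2\Delta(S)\le\sigma(S)\le3m^2\Delta(S). \tag{6}$$

Centred cells play the role of approximate central points, and $\Delta(S)$ that of the barrier parameter. We measure progress by $t(S)=\log(1/\sigma(S))$.

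Cells are centred by the shallow-cut ellipsoid method. Its input is an ellipsoid $\mathcal E_0$ and a level $l$. Write $E_l=E\cap\{\tau\le l\}$. With current ellipsoid $c+2mW\mathbb B$, the method tests the points $c\pm We_i$. If all lie in $E_l$, it returns their convex hull. Otherwise it cuts through a rejected point and passes to the smallest ellipsoid containing the retained part. This multiplies the volume by at most a constant less than one, depending only on $m$ [11, Section 3.3].

Every ellipsoid contains $E_l\cap\mathcal E_0$, so the number of calls is

$$O\left(1+\log\frac{\operatorname{vol}\mathcal E_0}{\operatorname{vol}(E_l\cap\mathcal E_0)}\right). \tag{7}$$

The returned cell is centred if $E_l\subseteq\mathcal E_0$. Since $E_l$ is connected, this inclusion holds whenever the last ellipsoid lies in the interior of $\mathcal E_0$.

A *short step* from a centred cell applies this procedure with $\mathcal E_0=c+2mW\mathbb B$ and $l=\tau(c)$. Half of $S$ lies in $E_l$, so it costs $O(1)$ calls. By (6), it increases $t$ by at least $1/(3m^2)$.

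Finally, the *coordinates of* a centred cell $S$ are the affine coordinates in which $c=0$ and $W=I$, with $\tau$ shifted and scaled to be linear with maximum 1 on $S$. Gaps are scaled accordingly, but $t(S)$ keeps its original value. In these coordinates, with $\sigma=\sigma(S)$,

$$m^{-1/2}\mathbb B\subseteq S\subseteq C(\sigma)\subseteq2m\mathbb B,\qquad 2\le\sigma=1-\tau_*\le3m^2. \tag{8}$$

## 3 Long steps and step-size rules

### 3.1 Description of the level sets

We first show that a bounded definable quantity is almost constant away from a few scales.

**Lemma 1** *Let $u(a,r,y)$ be bounded and definable, where $r>0$ and $y$ ranges over a bounded set. Let $u$ be Lipschitz in $y$, uniformly in $(a,r)$. Then there are a constant $K$ and sets $Z_a\subset\Re$ of at most $K$ points such that*

$$|u(a,e^{-t'},y)-u(a,e^{-t},y)|\le e^{-H}$$

*for all $y$, whenever $H\ge1$, $\operatorname{dist}(t,Z_a)\ge KH$ and $|t'-t|\le H$.*

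**Proof** Define

$$\omega(a,r)=\sup\{|u(a,r',y)-u(a,r,y)|:\ r\le r'\le3r,\ y\text{ arbitrary}\}.$$

Let $Z_a'$ be the finite sets given by T2 for $\omega$. For $s\ge1$, let $\Omega(s)$ be the supremum of $\omega(a,r)$ over all $(a,r)$ such that $[r/s,rs]$ misses $Z_a'$. This function is definable. We claim that it tends to zero.

Suppose that $\omega(a,r)>\gamma>0$ for such a pair. By monotonicity, $\omega(a,\cdot)>\gamma$ on $[r/s,r]$ or on $[r,rs]$. Hence there are $\lfloor\log_3s\rfloor$ non-overlapping intervals $[r_i,3r_i]$ on each of which $u(a,\cdot,y)$ varies by more than $\gamma$, for some $y$ depending on $i$. Replacing $\gamma$ by $\gamma/2$, we may take these $y$ from a finite net which depends only on $\gamma$. The total variations at the points of the net are uniformly bounded by T2. Thus $s$ is bounded in terms of $\gamma$, which proves the claim.

By T3, $\Omega(s)=O(s^{-\theta})$ for some $\theta>0$. Put $Z_a=-\log Z_a'$. We can pass from $t$ to $t'$ in at most $2H$ steps of length at most one. Each changes $u$ by at most $\Omega(e^{(K-2)H})$. The total is at most $e^{-H}$ if $K$ is large enough. •

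The next lemma provides the vector field on which the long step is based.

**Lemma 2** *There are a constant $K$ and sets $Z_a$ of at most $K$ points with the following property. Let $H\ge K$ and $\delta=e^{-H}$. Let $S$ be a centred cell with gap $\sigma$ and $\operatorname{dist}(t(S),Z_a)\ge KH$. Then, in the coordinates of $S$, there is a field $X_*(p)=\Lambda_*p+\xi_*$ such that*

*(a) $\|\Lambda_*\|+\|\xi_*\|=O(1)$, and $\tau(X_*(p))=\tau(p)-\tau_*$ for all $p$;*

*(b) $\operatorname{dist}(b\pm\sqrt\delta\,X_*(b),E)=O(\delta)$ for all $b\in C(\sigma)$;*

*(c) $\operatorname{vol}C(e^{-T}\sigma)=O(e^{-T\operatorname{tr}\Lambda_*})$ for $0\le T\le H$.*

**Proof** We begin in the original coordinates. Let $\bar\sigma=\max_E\tau-\tau_*$. For $0<r\le\bar\sigma$ there is a non-singular matrix $A(r)$ such that $\tau(A(r)z)=r\tau(z)$ for all $z$, and such that

$$\hat C(r)=A(r)^{-1}(C(r)-p_*)$$

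lies in $m\mathbb B$ and contains a ball of radius $1/(2m)$. Indeed, John's theorem gives $c+V\mathbb B\subseteq C(r)\subseteq c+mV\mathbb B$. The set $C(r)$ has height $r$, so $r/\|V^Te_m\|\in[2,2m]$. Multiplying $V$ by this number, and on the right by a suitable orthogonal matrix, gives $A(r)$.

By T1 we choose $p_*$ definably in $a$, and $A$ definably in $(a,r)$. For $r>\bar\sigma$ put $A(r)=A(\bar\sigma)$.

Let $D(r)=rA(r)^{-1}A'(r)$, with $D=0$ where the derivative does not exist. By (5), the matrix $A(r)^{-1}A(r')$ and its inverse are uniformly bounded for $r\le r'\le2r$. By T2 its entries have uniformly bounded variation in $r'$. Therefore

$$\int_r^{2r}\|D(r')\|\,\frac{dr'}{r'}=O(1).$$

Apply T2 to $\|D\|$ and to the entries of $A$. If $[r/2,2r]$ contains none of the resulting points, monotonicity and the last estimate give $\|D(r)\|\le K_0$, for a constant $K_0$.

Now apply Lemma 1 to the support function of $\hat C(r)$ on the unit sphere, and to $\operatorname{tr}D(r)$ truncated to $[-mK_0,mK_0]$. Let $Z_a$ consist of all the exceptional points found so far, on the scale $-\log r$, together with $-\log\bar\sigma$. Take $K$ large. Then, for $|\log(r/\sigma)|\le H$, we have $r<\bar\sigma$, the function $A$ is $C^1$, and

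$$\|D(r)\|\le K_0,\qquad|\operatorname{tr}D(r)-\operatorname{tr}D(\sigma)|\le\delta,\qquad d_{\rm Haus}(\hat C(r),\hat C(\sigma))\le\delta, \tag{9}$$

where $d_{\rm Haus}$ is the Hausdorff distance.

Put $\gamma=\sqrt\delta$ and $\sigma'=(1+\gamma)\sigma$, and define $\Lambda$ by $I+\gamma\Lambda=A(\sigma)^{-1}A(\sigma')$. Then $\|\Lambda\|=O(1)$ by (9), and $\tau(\Lambda z)=\tau(z)$. Let $X_*$ be the field which equals $\Lambda z$ in the coordinates $z=A(\sigma)^{-1}(p-p_*)$. By (8), the change from these coordinates to those of $S$ is bounded and has a bounded inverse. This proves (a), and we may check (b) in the coordinates $z$.

In those coordinates $C(\sigma)=\hat C(\sigma)$ and $C(\sigma')=(I+\gamma\Lambda)\hat C(\sigma')$. Let $b\in C(\sigma)$. It is within $\delta$ of $\hat C(\sigma')$, so $b+\gamma\Lambda b$ is within $O(\delta)$ of $C(\sigma')\subseteq E$. Also $b\in C(\sigma')$, so the point

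$$(I+\gamma\Lambda)^{-1}b=b-\gamma\Lambda b+O(\delta)$$

lies in $\hat C(\sigma')$, and hence within $\delta$ of $C(\sigma)\subseteq E$. This proves (b).

The derivative of $\log|\det A(r)|$ is $\operatorname{tr}D(r)/r$. Integrating from $\sigma$ to $\sigma'$ and using (9) gives $\operatorname{tr}\Lambda=\operatorname{tr}D(\sigma)+O(\gamma)$. Integrating from $e^{-T}\sigma$ to $\sigma$ then gives

$$\log|\det A(\sigma)|-\log|\det A(e^{-T}\sigma)|=T\operatorname{tr}\Lambda+O(He^{-H/2}).$$

Since $\operatorname{vol}C(r)$ is within constant factors of $|\det A(r)|$, (c) follows. •

### 3.2 Step-size control and line search

The exceptional scales are not known. Each iteration therefore attempts to gain a factor of about $e^{-T}$, and ends in *success* or *failure*. Starting from a positive integer $T_{min}$, we use the rule

$$T\leftarrow2T\ \text{ after a success},\qquad T\leftarrow\max\{T_{min},T/2\}\ \text{ after a failure}. \tag{10}$$

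**Lemma 3** *Suppose that every iteration increases a quantity $t$, initially $t_0$, by at least $1/K$, and that a success increases it by at least $T/2$. Let $L\ge2$, and consider the iterations which start with $t\le t_0+L$. They have $T\le\max\{T_{min},4L\}$. If, moreover, failure occurs only when $\operatorname{dist}(t,Z)<KT$, where $Z$ has at most $K$ points, then their number is $O(T_{min}+\log L)$, with a constant depending only on $K$.*

**Proof** A value $T>T_{min}$ can be reached from below only by a success at $T/2$, which increases $t$ by at least $T/4$. This gives the first assertion, and shows that $O(\log L)$ values of $T$ occur.

For the same reason, $t$ increases by at least $T/4$ between two failures at the same value $T>T_{min}$. These failures lie in at most $K$ intervals of length $2KT$, so there are at most $K(8K+1)$ of them. There are at most $K(2K^2T_{min}+1)$ failures at $T_{min}$. Finally, by (10), the number of successes exceeds the number of failures by at most $O(\log L)$. •

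The line search locates the boundary of $E$ on a segment. It applies the secant method to $\psi/\psi'$, a classical treatment of roots of unknown multiplicity [21]. An interval $[\alpha,\beta]$ is a *bracket* if $\psi(\alpha)\le0<\psi(\beta)$.

**Algorithm 1** Line search

The points $q\in E$, $q^+\notin E$ and a tolerance $0<\delta\le10^{-2}$ are available.

1. If the segment is longer than $3R$, move $q^+$ towards $q$ until its length is $3R$. Set $\psi(\lambda)=G(q+\lambda(q^+-q))$, $[\alpha,\beta]=[0,1]$ and $T=T_{min}=\lceil\log\log(1/\delta)\rceil$.
2. Repeat until $w=\beta-\alpha\le\delta$:
   - Compute $Q_i=\psi(\beta+iw)/\psi'(\beta+iw)$ for $i=1,2$, with the slopes given by the oracle.
   - If $Q_1\ne Q_2$, set $\hat\lambda=\beta+w-wQ_1/(Q_2-Q_1)$ and $J=[\alpha,\beta]\cap[\hat\lambda-\frac12we^{-T},\hat\lambda+\frac12we^{-T}]$.
   - If $J$ is defined and is a bracket, accept it and declare success. Otherwise bisect the bracket and declare failure.
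   - Update $T$ by (10).
3. Return the points $b^-\in E$ and $b\notin E$ corresponding to $\alpha$ and $\beta$, and a subgradient $\nu$ at $b$.

**Lemma 4** *Algorithm 1 makes $O(\log\log(1/\delta))$ calls, uniformly in $q$ and $q^+$.*

**Proof** After Step 1, the triple $(a,q,q^+)$ ranges over a definable set on which $q$ and $q^+$ are bounded. We take this triple as the parameter. Let $\lambda_*$ be the largest zero of $\psi$, and put

$$u(r)=\frac{\psi(\lambda_*+r)}{r\,\psi'_+(\lambda_*+r)}\quad\text{for }0<r\le8,\qquad u(r)=1\quad\text{for }r>8.$$

This function is definable, and $0<u\le1$ by convexity.

There is a constant $u_0>0$ such that $\sup_{[r,2r]}u\ge u_0$ for all parameters and all $r\le1$. Otherwise, by T1, we could choose definably for each $s\ge1$ a parameter and an $r$ with $u<1/s$ on $[r,2r]$. Integrating $(\log\psi)'$ would give $\psi(\lambda_*+2r)/\psi(\lambda_*+r)\ge2^s$, contrary to T3.

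Put $t=\log(1/w)$ and apply Lemma 1 to $u$ with $H=2T$. Suppose that $T$ is sufficiently large and that $t$ is at distance at least $2KT$ from the exceptional set. Then $u(w)\ge u_0/2$. The numbers $r_i=\beta+iw-\lambda_*$ lie in $(w,3w]$, and

$$Q_i=r_i\,\big(u(w)+O(e^{-2T})\big).$$

This holds for any subgradient, because the left derivative is a limit of right derivatives. Since $r_2-r_1=w$, we obtain $\hat\lambda=\lambda_*+O(we^{-2T})$, and the iteration succeeds.

Lemma 3 with $L=\log(1/\delta)$ now gives the result when $T_{min}$ is sufficiently large. Otherwise $\delta$ is bounded away from zero, and the result holds because every iteration at least halves $w$. •

### 3.3 The long step

For a field $X(p)=\Lambda p+\xi$, let $\Phi_s$ be the affine flow of $\dot p=-X(p)$. In the coordinates of $S$, define

$$\Psi_s(z)=\Phi_s(e^{-s/T}z),\qquad S_s=\Psi_s(S),\qquad0\le s\le T.$$

Thus the cell is carried by the flow and shrinks slowly towards its centre. The inclusion $S_s\subseteq E$ is tested at the $2m$ vertices.

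**Algorithm 2** Long step

A centred cell $S$ and a positive integer $T$ are available. Work in the coordinates of $S$, and set

$$N=m^2+m,\quad\mu=e^{-(m+2)T},\quad\eta=\mu^{N+2},\quad\delta=\eta^3,\quad h=T^{-4}.$$

Start with an empty list of pairs $(b,\nu)$.

1. Solve the following linear program in $(\Lambda,\xi,\ell)$, and declare failure if it is infeasible:
$$\begin{array}{ll}\min&T\operatorname{tr}\Lambda+e^T\ell\\ ST&\tau(X(p))=\tau(p)-\ell\ \text{ for all }p,\qquad\ell\le0,\\&|\Lambda_{ij}|\le T,\quad|\xi_i|\le T,\quad\operatorname{tr}\Lambda\le m+1,\\&|\nu^TX(b)|\le\eta\ \text{ for all listed pairs }(b,\nu).\end{array} \tag{11}$$
2. If $S_T\subseteq E$, go to Step 4. Otherwise find by bisection an $s\in\{0,h,\dots,T-h\}$ with $S_s\subseteq E$ and $S_{s+h}\not\subseteq E$.
3. Choose a vertex $z$ of $S$ with $\Psi_{s+h}(z)\notin E$. Apply Algorithm 1, in the original coordinates, to $\Psi_s(z)$, $\Psi_{s+h}(z)$ and $\delta$. Add the pair $(b,\nu)$ to the list, expressed in the coordinates of $S$ with $\|\nu\|=1$. If the list has $N+1$ pairs, declare failure. Otherwise return to Step 1.
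4. Apply the centring procedure with $\mathcal E_0=\Psi_T(T\mathbb B)$ and $l=\max_{S_T}\tau$, obtaining a cell $S'$. Declare success if the last ellipsoid lies in the interior of $\mathcal E_0$ and $3m^2\Delta(S')\le e^{-T/2}\Delta(S)$. Otherwise declare failure.

The variable $\ell$ is a prediction of the optimal value. The objective of (11) favours a large final cell and a low prediction. After a success, $S'$ is centred and $t(S')\ge t(S)+T/2$ by (6).

We first show that each exit from $E$ gives a constraint which the current field violates by a margin much larger than $\eta$.

**Lemma 5** *Let $T$ be sufficiently large, and let $(b,\nu)$ be a pair found with the field $X$. Then $b$ is within $\delta$ of $C(\sigma(S))$, and $\nu^TX(b)\le-\mu$. Moreover, at most $N$ pairs are found.*

**Proof** Along the flow,

$$\tau(\Phi_s(p))=\ell+e^{-s}(\tau(p)-\ell). \tag{12}$$

As $\ell\le0$, we have $\tau\le1$ on every $S_s$. For the value $s$ found in Step 2, it follows that $S_s\subseteq C(\sigma(S))\subseteq2m\mathbb B$. Hence $\|e^{-s\Lambda}\|=O(1)$. Also $\det e^{-s\Lambda}\ge e^{-(m+1)T}$. The vector $\tilde\nu=(e^{-s\Lambda})^T\nu$ therefore satisfies

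$$\|\tilde\nu\|\ge c_0e^{-(m+1)T} \tag{13}$$

for a constant $c_0>0$.

Pull the segment of Step 3 back by $\Phi_s$. Its ends become $\tilde q=e^{-s/T}z$ and $\tilde q^+=\Phi_h(e^{-h/T}\tilde q)$, and $b$ becomes a point $\tilde b$ between them. The coefficients of $X$ are $O(T)$, so $\|\tilde q^+-\tilde q\|=O(hT)$. Taylor's theorem and $hT^2=T^{-2}$ give

$$\frac{\tilde q^+-\tilde q}{h}=-X(\tilde b)-\frac{\tilde b}{T}+O(T^{-2}). \tag{14}$$

The segment itself also has length $O(hT)$, which is at most one. Thus $\|b-b^-\|\le\delta$, and $b^-\in C(\sigma(S))$.

By (4), $\tilde\nu^T(p-\tilde b)<0$ for all $p\in e^{-s/T}S$. Taking $p=\tilde q$ gives $\tilde\nu^T(\tilde q^+-\tilde q)>0$. Maximising over $p$ gives $\tilde\nu^T\tilde b\ge\|\tilde\nu\|/(e\sqrt m)$. A vector field is invariant under its own flow, so (13) and (14) yield, for large $T$,

$$\nu^TX(b)=\tilde\nu^TX(\tilde b)\le-\frac{\|\tilde\nu\|}{3\sqrt m\,T}\le-\mu.$$

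Suppose that $N+1$ pairs are found, with fields $X_1,\dots,X_{N+1}$. Affine fields form a space of dimension $N$, so the matrix with entries $\nu_i^TX_j(b_i)$ is singular. Its entries are $O(T)$. Those with $i<j$ are at most $\eta$ in absolute value, and those on the diagonal are at least $\mu$ in absolute value. Every term of the determinant other than the diagonal one contains an entry with $i<j$. Hence $\mu^{N+1}=O(\eta T^N)$, that is, $1=O(\mu T^N)$. This is false for large $T$. •

**Lemma 6** *Algorithm 2 makes $O(1+\log T)$ calls. There is a constant $K'$ such that it succeeds whenever $T\ge K'$ and $\operatorname{dist}(t(S),Z_a)\ge K'T$, where $Z_a$ is given by Lemma 2.*

**Proof** There are at most $N+1$ rounds. Each bisects a grid of $T^5$ intervals and makes a line search with $\log(1/\delta)=O(T)$. In Step 4 we have $S_T\subseteq E_l\cap\mathcal E_0$, so the ratio in (7) is $O(T^m)$. With Lemma 4, this proves the first assertion.

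For the second, apply Lemma 2 with $H=\log(1/\delta)$, which is a fixed multiple of $T$. Write $\sigma=\sigma(S)$. We check that $(\Lambda_*,\xi_*,\tau_*)$ is always feasible in (11).

Part (a) and (8) give the identity for $\tau$, the sign of $\ell$ and the bounds on the entries. By (5), $\operatorname{vol}C(e^{-T}\sigma)\ge e^{-mT}\operatorname{vol}S$, so (c) gives $\operatorname{tr}\Lambda_*\le m+O(1/T)$. For a listed pair, apply (b) at a point of $C(\sigma)$ within $\delta$ of $b$, and use (4). This gives $\pm\sqrt\delta\,\nu^TX_*(b)\le O(\delta)$. Hence $|\nu^TX_*(b)|=O(\eta^{3/2})\le\eta$.

By Lemma 5, Step 4 is therefore reached, with some solution $(\Lambda,\xi,\ell)$ of (11). Put $\kappa=e^T(\ell-\tau_*)$ and $\sigma'=\sigma(S_T)$. By (12),

$$0<\sigma'\le e^{-T}\big(\sigma+(1-e^{-T})\kappa\big).$$

Thus $\kappa\ge-2\sigma\ge-6m^2$ and $\sigma'\le(1+|\kappa|)e^{-T}\sigma$. From (5) and (c),

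$$\operatorname{vol}C(\sigma')=O\big((1+|\kappa|)^me^{-T\operatorname{tr}\Lambda_*}\big). \tag{15}$$

On the other hand, optimality in (11) gives $T\operatorname{tr}\Lambda\le T\operatorname{tr}\Lambda_*-\kappa$. Hence

$$\operatorname{vol}S_T=e^{-m-T\operatorname{tr}\Lambda}\operatorname{vol}S\ \ge\ e^{\kappa-m-T\operatorname{tr}\Lambda_*}\operatorname{vol}S. \tag{16}$$

Since $S_T\subseteq C(\sigma')$, these estimates give $e^\kappa=O((1+|\kappa|)^m)$. It follows that $|\kappa|=O(1)$, and consequently

$$\sigma'=O(e^{-T}),\qquad\operatorname{vol}C(\sigma')=O(\operatorname{vol}S_T).$$

The convex set $\Psi_T^{-1}(C(\sigma'))$ thus has bounded volume and contains $m^{-1/2}\mathbb B$. It therefore lies in a ball of bounded radius about the origin. As $S'\subseteq C(\sigma')$, the same is true of the image under $\Psi_T^{-1}$ of the last ellipsoid. Moreover $\Delta(S')\le\sigma'=O(e^{-T})$, while $\Delta(S)=1$. Both tests in Step 4 are passed when $T$ is large. •

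**Algorithm 3** Solution of problem (3)

1. Obtain a centred cell $S$ from $\mathcal E_0=R\mathbb B$ and $l=R$. Set $T=T_{min}=\lceil\log\log(1/\epsilon)\rceil$.
2. Repeat until $3m^2\Delta(S)\le\epsilon$:
   - Apply Algorithm 2. After a success replace $S$ by $S'$. After a failure take a short step from $S$.
   - Update $T$ by (10).
3. Return the centre $c$ of $S$.

**Theorem 1** *Let Assumptions (A1)-(A2) hold. There is a constant $C_0$ such that, for every member of the family and every $0<\epsilon\le10^{-2}$, Algorithm 3 returns an interior point $c$ of $E$ with $\tau(c)\le\tau_*+\epsilon$ after at most*

$$C_0\,\big(\log\log(1/\epsilon)\big)^2$$

*calls.*

**Proof** Every accepted cell is centred, so the output is correct by (6). Step 1 costs $O(1)$ calls by (7), and gives $t(S)\ge-\log(2R)$. By (6), the algorithm stops once $t(S)$ has increased by a number $L=\log(1/\epsilon)+O(1)$. Each iteration increases $t(S)$ by at least $1/(3m^2)$, and a success increases it by at least $T/2$.

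By the first part of Lemma 3 and by Lemma 6, each iteration costs $O(\log L)$ calls. If $T_{min}\ge K'$, the same lemmas show that there are $O(T_{min}+\log L)$ iterations, which gives the bound. If $T_{min}<K'$, then $L$ is bounded, and so is the number of calls. •

**Corollary 1** *Consider the minimisation of a convex function $F:\Re^n\to\Re$ over $\mathbb B$ from values and subgradients.*

*(i) There is one algorithm such that, for every tame $F$, the error in objective value after $k$ calls is at most $\exp(-e^{c\sqrt k})$ for all large $k$, where $c>0$ depends on $F$.*

*(ii) Let $F$ be 1-Lipschitz on $\mathbb B$, with a graph described by at most $s$ polynomials of degree at most $D$. Then accuracy $\epsilon\le10^{-2}$ is reached with at most $C(n,s,D)(\log\log(1/\epsilon))^2$ calls, without knowledge of $s$ or $D$.*

**Proof** Take $G(x,\tau)=\max\{F(x)-F(0)-\tau,\ \|x\|-1,\ \tau-1\}$ and $R=2+\|v\|$, where $v\in\partial F(0)$.

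For (i), run Algorithm 3 successively with $\epsilon_j=\exp(-\exp(2^j))$, $j\ge1$, and report the output of the last completed run. The first $j$ runs cost $O(4^j)$ calls.

The functions in (ii) form one semialgebraic family, indexed by the coefficients of the polynomials and by finitely many Boolean formulae. For all of them $R\le3$ and $E\supseteq\{(x,\tau):\|x\|\le\tau\le1\}$. Theorem 1 applies to this family. •

## 4 Merit function and global convergence

We now minimise a function $P$ on $\Re^n$, such as (2), which need not be convex.

**A3:** $P$ is tame, $P(x)\to\infty$ as $\|x\|\to\infty$, and $P+\frac M2\|\cdot\|^2$ is convex for a known $M>0$. A call returns $P(x)$ and a subgradient.

Our merit function is the Moreau envelope

$$\phi(x)=\min_d\{P(x+d)+M\|d\|^2\},$$

and $d(x)$ denotes the minimiser. It is classical that $d$ is Lipschitz, that $\nabla\phi=-2Md$, and that $d(x)=0$ if and only if $0\in\partial P(x)$ (see, for example, [7]). By strong convexity of the subproblem,

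$$P(x+d(x))+M\|d(x)\|^2=\phi(x)\le P(x)-\tfrac M2\|d(x)\|^2. \tag{17}$$

Hence $\phi$ is differentiable and has the same stationary points and local minimisers as $P$. Its drawback is that each value requires a non-smooth minimisation. The uniformity in Theorem 1 bounds this cost.

**Lemma 7** *Let (A3) hold and $0<\delta\le10^{-2}$. Uniformly for $x$ in a bounded set, $O((\log\log(1/\delta))^2)$ calls give $\tilde\phi(x)$ and $\tilde d(x)$ such that*

$$P(x+\tilde d(x))+M\|\tilde d(x)\|^2\le\tilde\phi(x)\le\phi(x)+\delta,\qquad\|\tilde d(x)-d(x)\|\le\delta. \tag{18}$$

**Proof** For $x$ in a ball, the convex functions

$$G_x(d,\tau)=\max\{P(x+d)-P(x)+M\|d\|^2-\tau,\ \tau-1\}$$

form a tame family. If $v\in\partial P(x)$, every feasible point satisfies $v^Td+\frac M2\|d\|^2\le\tau\le1$. This gives a computable and bounded radius $R$. The volumes are bounded below because $P$ is locally Lipschitz.

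Apply Theorem 1 with $\epsilon=\min\{\delta,M\delta^2/2\}$. If the output is $(\tilde d,\tau)$, put $\tilde\phi=P(x)+\tau$. The first part of (18) is immediate, and the second follows from strong convexity. •

The merit function need not be twice differentiable, but it satisfies Euler's identity approximately.

**Lemma 8** *Let (A3) hold and let $x_*$ be stationary. There is $\theta\in(0,1]$ such that, as $x\to x_*$,*

$$2(\phi(x)-\phi(x_*))=\nabla\phi(x)^T(x-x_*)+O(\|x-x_*\|^{2+\theta}). \tag{19}$$

**Proof** A bounded definable function $\chi$ satisfies $r\chi'(r)\to0$ as $r\to0^+$. Indeed, the limit exists in the extended reals by T2, and a non-zero limit would make $\chi$ unbounded.

The function $\phi$ is definable near $x_*$. Choose definably a point $x(r)=x_*+rw(r)$, $\|w(r)\|=1$, at which the error in (19) is largest on the sphere of radius $r$. Since $\nabla\phi(x(r))=O(r)$, the function $\chi(r)=(\phi(x(r))-\phi(x_*))/r^2$ is bounded. Differentiation gives

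$$r^{-1}\nabla\phi^Tw-2\chi=r\chi'-r^{-1}\nabla\phi^T(rw')\to0.$$

The largest error is thus $o(r^2)$. By T3 it is $O(r^{2+\theta})$ for some $\theta>0$. •

Subtracting (19) at two points eliminates the unknown value $\phi(x_*)$ and leaves a linear equation for $x_*$. The next algorithm collects such equations by successive projections, as in [4].

**Algorithm 4** Minimisation of $P$

Choose $x_0$. For $k=0,1,\dots$ perform the following steps, using Lemma 7 with $\delta_k=\exp(-3^{k+2})$.

1. Set $z_0=x_k$. For $j=0,\dots,n-1$:
   - With $z_j^+=z_j+\tilde d(z_j)$, compute
$$y_j=2M\big(\tilde d(z_j^+)-\tilde d(z_j)\big),\qquad\beta_j=2\big(\tilde\phi(z_j)-\tilde\phi(z_j^+)\big)-2M\tilde d(z_j^+)^T\tilde d(z_j).$$
   - Let $\bar y_j$ be the component of $y_j$ orthogonal to $y_0,\dots,y_{j-1}$. If $\bar y_j=0$, go to Step 2.
   - Set $z_{j+1}=z_j-\beta_j\bar y_j/\|\bar y_j\|^2$. If $\|z_{j+1}-x_k\|>\min\{1,\|\tilde d(x_k)\|^{1/2}\}$, discard this point and go to Step 2.
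2. Among the retained points $z_j$, let $z$ have the least value of $\tilde\phi$. Set $x_{k+1}=z+\tilde d(z)$.

**Theorem 2** *Let (A3) hold. Then $\{x_k\}$ is bounded and all its limit points are stationary for $P$. Suppose that one limit point $x_*$ satisfies*

$$P(x)\ge P(x_*)+\kappa\|x-x_*\|^2 \tag{20}$$

*for some $\kappa>0$ and all $x$ near $x_*$. Then $x_k\to x_*$, and $\|x_k-x_*\|\le\epsilon$ holds after $O((\log\log(1/\epsilon))^3)$ calls, with a constant depending on the run.*

**Proof** By (17), (18) and the choice of $z$,

$$\phi(x_{k+1})\le\phi(x_k)+\delta_k-M\|\tilde d(z)\|^2.$$

The function $\phi$ is coercive by (17), and $\sum\delta_k<\infty$. Hence $\{x_k\}$ is bounded and $\tilde d(z)\to0$. Since $d$ is Lipschitz, $d(x_k)\to0$. This proves the first assertion. It also gives $x_{k+1}-x_k\to0$, by the test in Step 1.

Now let (20) hold. By (17), near $x_*$ we have

$$\kappa'\|x-x_*\|^2\le\phi(x)-\phi(x_*)\le M\|x-x_*\|^2 \tag{21}$$

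for some $\kappa'>0$. With (19), this shows that $\|d(x)\|$ and $\|x-x_*\|$ are within constant factors of each other. Thus $x_*$ is an isolated stationary point. The limit points of a bounded sequence whose steps tend to zero form a connected set, so $x_k\to x_*$.

Consider a point $z=x_*+w$ near $x_*$. Let $y$ and $\beta$ be the quantities of Step 1 computed without error, and write $d=d(z)$, $d^+=d(z+d)$. By (17),

$$\beta\ge2M\|d\|^2+M\|d^+\|^2-2Md^Td^+\ge M\|d\|^2.$$

Also $\|y\|=O(\|w\|)$. Subtracting (19) at $z+d$ from (19) at $z$ gives $\beta=y^Tw+O(\|w\|^{2+\theta})$. The computed quantities differ from the exact ones by $O(\delta_k)$.

Let $k$ be large, and put $r=\|x_k-x_*\|$ and $w_j=z_j-x_*$. Suppose first that $\delta_k\le r^5$. Whenever $r^2\le\|w_j\|\le2r$, divide $y_j$ and $\beta_j$ by $\|w_j\|$, which does not change the step. Then

$$\|y_j\|\le K_1,\qquad\beta_j\ge2c_1\|w_j\|,\qquad|\beta_j-y_j^Tw_j|\le K_1r^{1+\theta}, \tag{22}$$

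with positive constants $K_1$ and $c_1$.

Let $\Pi_j$ be the orthogonal projection onto the span of $y_0,\dots,y_{j-1}$, and set

$$\zeta_j=K_1(r^{1+\theta}+\|\Pi_jw_j\|),\qquad\Gamma=1+K_1/c_1.$$

Since $(I-\Pi_j)w_j=(I-\Pi_j)w_0$, we have $\|w_j\|\le r+\|\Pi_jw_j\|$.

Assume that $j<n$, that $z_j$ is retained with $\zeta_j\le\Gamma^j\zeta_0$, and that $\|w_j\|>\max\{r^2,\Gamma^n\zeta_0/c_1\}$. Then $\|w_j\|\le2r$, and (22) gives

$$|\beta_j-\bar y_j^Tw_j|\le\zeta_j\le c_1\|w_j\|.$$

Hence $\|\bar y_j\|\ge c_1$. Moreover $|\bar y_j^Tw_{j+1}|\le\zeta_j$ and $\Pi_jw_{j+1}=\Pi_jw_j$, so $\zeta_{j+1}\le\Gamma\zeta_j$. The point $z_{j+1}$ is therefore within $3r$ of $x_k$. It is retained, because $\|\tilde d(x_k)\|$ is of order $r$.

If this induction continues up to $j=n$, then $\Pi_n=I$ and $\|w_n\|=O(r^{1+\theta})$. If it stops earlier, the lower bound assumed for $\|w_j\|$ has failed. In either case some retained point has $\|w_j\|=O(r^{1+\theta})$.

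If instead $\delta_k>r^5$, then $\|w_0\|\le\delta_k^{1/5}$. By (18), (21) and Step 2, both cases give

$$\|x_{k+1}-x_*\|=O\big(\|x_k-x_*\|^{1+\theta}+\delta_k^{1/5}\big).$$

The numbers $s_k=\max\{\|x_k-x_*\|,\delta_k^{1/10}\}$ tend to zero and consequently satisfy $s_{k+1}\le s_k^{1+\theta/2}$ for large $k$. Accuracy $\epsilon$ is thus reached in $O(\log\log(1/\epsilon))$ iterations. Iteration $k$ evaluates the merit function at no more than $2n+1$ points of a fixed bounded set, and costs $O((k+1)^2)$ calls by Lemma 7. Summation completes the proof. •

## 5 Examples and Limitations

Corollary 1 applies to the largest eigenvalue of an affine symmetric matrix function, whatever the multiplicities at the solution. It applies to the negative Lagrangian dual function of a polynomial problem over a compact semialgebraic set, which is often available only through an oracle. It also applies to

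$$F(x)=\max\{x_1^2-x_2,0\}+x_2^4,$$

which grows with orders one, two, four and eight along different curves from its minimiser, and so has neither sharp nor quadratic growth.

Theorem 2 applies to the penalty function (2) when it is coercive and $f$ and $g$ are analytic, with known Lipschitz constants for their gradients. Condition (20) holds at a point satisfying the second order sufficient conditions for (1), once $\rho$ exceeds the maximum norm of the multipliers [3, Section 3.4]. Linear independence and strict complementarity are not needed.

The results count oracle calls in exact arithmetic. The other work consists of linear programs with $O(m^2)$ variables and constraints, matrix exponentials and operations on ellipsoids. The constants are not explicit and may be very large, and no numerical experiments have been made. We do not know whether the powers two and three of $\log\log(1/\epsilon)$ can be lowered. In the non-convex case, no rate is proved without (20), and saddle points are not excluded as limit points.
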